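# A Spanning Tree of the Arm Group Graph Determines Minimax Regret, up to Logarithms, for Reward Classes of Bounded Pseudo-Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In the arm group model of contextual bandits, each arm is drawn from the unknown context distribution of its group, and the available groups change over time. A graph records how close the distributions are. We determine what this graph is worth. Edge lengths bound total variation distances, and each round offers at most $K$ independently drawn arms. The mean reward lies in a known class of pseudo-dimension $d$, such as a fixed neural architecture that takes the group and the context as input.

For every graph on $N$ groups and every horizon $T$, we find the minimax regret, in the worst case over such classes, within a factor $O(\log^3(NKT))$. Once $KT\ge dN^2$, it equals $\min\{T,\sqrt{KdT(1+\mathrm{MST})}\}$ up to logarithms, where $\mathrm{MST}$ is the length of a minimum spanning tree. A computationally inefficient algorithm attains this rate without knowing or estimating the graph. The lower bound holds for one-hidden-layer ReLU networks with unrestricted weights. For finite classes that ignore the group label, we attain the same rate with polynomially many calls to a weighted empirical risk minimization (ERM) oracle. Up to logarithms, this is optimal among learners that access the class only through that oracle.

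## 1 Introduction

Arms in recommendation problems come in groups, such as movie genres, and related groups have similar contexts. Qi, Ban and He [1] modeled this by giving each group an unknown context distribution. They joined the groups in an *arm group graph*, weighted by the statistical distance between these distributions. Their algorithm, AGG-UCB, estimates the graph and passes it to a graph neural network.

The premise of the model is that related groups are cheaper to learn than unrelated ones. The analysis in [1] does not quantify this. It treats very wide networks and assumes that every group supplies one arm in every round. Its bound has the form of the NeuralUCB bound [4], plus an error term for graph estimation. Two questions remain: which property of the graph governs regret when groups come and go, and what does it cost not to know the graph?

We answer both for reward classes of bounded pseudo-dimension, with distances measured in total variation. The environment chooses the groups adaptively, and the arms of a round are then drawn independently. Our contributions are as follows.

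- **A rate for every graph.** We define a rate $\mathcal R_w$ from the edge lengths of a greedy spanning tree and show that it is the minimax regret up to logarithms. For $KT\ge dN^2$, the graph acts like $1+\mathrm{MST}$ unrelated groups.
- **No need to know the graph.** The algorithm AGG-Chain attains this rate without estimating any distance. Rewards may depend on the group in any way the class allows. The algorithm is not computationally efficient.
- **A lower bound for every graph.** It holds even if the learner knows the graph, and even for shallow ReLU networks with unrestricted weights.
- **An oracle-efficient algorithm.** For finite classes that ignore the group label, AGG-ERM attains the rate through weighted ERM. We prove a matching lower bound, up to logarithms, for black-box access to the class.

The bounds scale with $d$, so they concern networks of fixed size. They are not informative in the over-parameterized regime of [1].

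Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the algorithms and Section 5 the analysis. Two proofs are deferred to the appendices.

## 2 Related Works

Multi-task and graph bandits [2, 3] assume that rewards vary smoothly across tasks. Their regret bounds use a known similarity matrix or graph. Here the graph constrains only the context distributions, and any dependence of rewards on the graph is part of the reward class.

For general classes, optimal regret is known for i.i.d. contexts [6] and for classes that admit online regression [5]. The first assumption fails when groups come and go. The second fails already for thresholds.

The closest results concern learning from unknown, changing distributions.

- With full information, Wu, Grama and Szpankowski [7] obtain the rate $\sqrt{NdT}$, up to logarithms, for $N$ unrelated distributions.
- Blanchard [8] obtains $\widetilde O(\sqrt{dT/\sigma})$ with full information when all densities are at most $1/\sigma$ relative to an unknown base measure. Voitovych et al. [10] give an oracle-efficient counterpart that loses a factor $\sqrt d$.
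- Blanchard, Shetty and Rakhlin [9] characterize the families of distributions that permit learning.
- With bandit feedback, Block et al. [11, 12] obtain sublinear regret for smooth contexts. The rate in [12], for an unknown base measure, is $T^{3/4}$.

Applied to our problem, these results would treat a whole round as one context. A round can have $\binom{N+K-1}{K}$ mutually singular laws, so its smoothness parameter can be exponentially small. Our analysis instead measures novelty arm by arm, and it allows adversarial group labels.

We build on several known ideas. Covers refreshed on nested time blocks come from [8]. The one-round game follows [15, 16] and uses the decoupling step of [17]; a chained information analysis for linear bandits appears in [18]. We also use the coverability potential of [14], the coupling of [13], and the spanning-tree bound for unions of [19].

AGG-ERM combines the optimism of [20] with the benefit of several draws observed in [21]. Its norm comparison is in the spirit of [12] and uses the sampling argument of [22]. The lower bounds adapt the nested constructions of [7, 8] and the black-box viewpoint of [23].

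## 3 Problem Definition and Notation

There are $N$ groups. Group $c$ has an unknown distribution $\mathcal D_c$ on a standard Borel space $\mathcal X$. The learner knows a class $\mathcal F$ of functions $[N]\times\mathcal X\to[0,1]$ that contains the mean reward $h$.

The class has pseudo-dimension at most $d\ge1$. That is, the sets $\{(c,x,v):f(c,x)\ge v\}$ have VC dimension at most $d$. We assume the usual measurability conditions, which are automatic for countable classes.

Fix $K\ge2$. Round $t\le T$ proceeds as follows.

1. Knowing the past, the environment selects at most $K$ groups $c_{t,a}$, with repetitions allowed.
2. Contexts $x_{t,a}\sim\mathcal D_{c_{t,a}}$ are drawn independently. The learner sees all arms $(c_{t,a},x_{t,a})$.
3. The learner pulls an arm $a_t$ and receives $r_t\in[0,1]$ with conditional mean $h(c_{t,a_t},x_{t,a_t})$.

The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_a h(c_{t,a},x_{t,a})-h(c_{t,a_t},x_{t,a_t})\Big].$$

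Unit-variance Gaussian noise is also covered. The bit $\mathbf 1\{r_t>0\}$ has a mean that is an increasing bi-Lipschitz function of $h$. Using this bit preserves the pseudo-dimension and changes regret by a constant factor.

**The graph.** An arm group graph is a pseudometric $w:[N]^2\to[0,1]$. Any weighted graph gives one through shortest paths truncated at 1. An instance is *compatible* with $w$ if $\mathrm{TV}(\mathcal D_c,\mathcal D_{c'})\le w(c,c')$ for all $c,c'$. The minimax regret is
$$R^*_w=\sup_{\mathcal X,\mathcal F}\ \inf_{\text{learner}}\ \sup_{\text{compatible instances}}R(T),$$
where the learner may know $w$.

**The rate.** Choose any group $c_1$ and put $\varepsilon_1=1$. For $i\ge2$, let $c_i$ be a remaining group farthest from $\{c_1,\dots,c_{i-1}\}$, and let $\varepsilon_i$ be that distance. Put $\varepsilon_{N+1}=0$. This farthest-first order has four properties:

- The $\varepsilon_i$ are nonincreasing.
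- The lengths $\varepsilon_2,\dots,\varepsilon_N$ are the edge lengths of a spanning tree.
- The first $i$ groups are pairwise at least $\varepsilon_i$ apart.
- Every group is within $\varepsilon_{i+1}$ of one of the first $i$.

Define
$$\mathcal R_w=\max_{i\le N}\ \min\Big\{T,\ K\varepsilon_iT,\ \sqrt{KdT\,i\varepsilon_i}\Big\}.\tag{1}$$

For $r$ clusters of identical groups at mutual distance 1, this is $\min\{T,\sqrt{KdTr}\}$. For a sufficiently fine grid in a fixed dimension $s\ge2$, we have $\varepsilon_i\asymp i^{-1/s}$. The rate is then of order $\min\{T,d^{1/(s+1)}(KT)^{s/(s+1)}\}$, independent of $N$.

**Notation.** Put $\ell=\lceil\log_2(2NKT)\rceil$ and $\beta=C_0d\ell$, where $C_0$ is a large absolute constant. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

For a measure $\rho$, write $\rho(g)=\int g\,d\rho$ and let $|\rho|$ be its mass. For a sequence of measures, write $\rho_I=\sum_{t\in I}\rho_t$ and $\rho_{<t}=\sum_{s<t}\rho_s$. Let $\nu_t=\sum_a\mathcal D_{c_{t,a}}$, and let $\widehat\nu_t$ be the counting measure of the contexts in round $t$.

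## 4 Proposed Framework

### 4.1 Overview of AGG-Chain

A context from one group shows how the functions in $\mathcal F$ can behave at that point for *every* group. AGG-Chain uses past contexts to reduce $\mathcal F$ to finite sets of patterns, refreshed at several time scales. It explores an arm according to the time scale at which its context still looks new.

**Algorithm 1 (AGG-Chain).** For $B=1,2,4,\dots$, run an epoch that discards earlier data and numbers its rounds from 1. Set $n=\lceil Td/B\rceil$. In each round:

1. For each level $j<\ell$ at which a block begins, reset the belief $q_j$ to the uniform distribution on $E_j$.
2. Observe the arms and compute $\mathrm{cost}_t$ by (2).
3. Find $p$ and $(q_j')$ satisfying (4).
4. Pull $a_t\sim p$, draw $y_t\sim\mathrm{Bernoulli}(r_t)$, and set $q_j\leftarrow q_j'(\cdot\mid a_t,y_t)$ for all $j<\ell$.
5. End the epoch if $Z_t>C_1\ell^2B$, where $C_1$ is a large absolute constant.

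The next two subsections define these quantities.

### 4.2 Patterns and Novelty Scores

Let $\bar f=\lfloor Tf\rfloor/T$. The *pattern* of $f$ at time $\tau$ is the table of values $\bar f(c,x)$, over all $c\in[N]$ and all contexts $x$ seen before round $\tau$. For each pattern $e$, fix a rounded function $f_e$ with that pattern. For two rounded functions, let
$$\mathrm{Dis}(f,f')=\{x:\ f(c,x)\ne f'(c,x)\text{ for some }c\}.$$

Level $j\in\{0,\dots,\ell\}$ divides time into blocks of length $2^jn$. Let $E_j$ be the set of patterns at the start of the current level-$j$ block. Thus $E_\ell$ contains only the empty pattern. By Sauer's lemma, $\ln|E_j|\le\beta$.

For $j<\ell$, each $e\in E_j$ restricts to a pattern $e^+\in E_{j+1}$. Put $A_e=\mathrm{Dis}(f_e,f_{e^+})$ and
$$g_j(x)=q_j\{e:x\in A_e\},\qquad \mathrm{cost}_t=\sum_{j<\ell}\sum_a\min\{2^{-j},g_j(x_{t,a})\}.\tag{2}$$

A round is a *miss* for $f$ if one of its contexts lies in $\mathrm{Dis}(\bar f,f_e)$, where $e\in E_0$ is the pattern of $f$ in that round. The stopping statistic is
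$$Z_t=\sum_{s\le t}\mathrm{cost}_s+\max_{f\in\mathcal F}\#\{s\le t:\ s\text{ is a miss for }f\}.$$
The learner can compute it before pulling in round $t$.

### 4.3 Arm Pulling Mechanism

A *scenario* is a pattern $e_0\in E_0$ together with a vector $u$ of mean rewards in $[0,1]$ for the current arms. Let $e_j\in E_j$ be the restrictions of $e_0$, and let
$$\mathrm{err}=\max_a|u_a-f_{e_0}(c_{t,a},x_{t,a})|.$$

For a distribution $p$ on arms and update rules $q_j'(\cdot\mid a,y)$, define
$$\Gamma=\max_au_a-\langle p,u\rangle-4\ell\,\mathrm{err}-\sum_{j<\ell}2^{j+1}\ell\ \mathbb E_{a\sim p,\ y\sim\mathrm{Ber}(u_a)}\ln\frac{q_j'(e_j\mid a,y)}{q_j(e_j)}.\tag{3}$$
The algorithm chooses strictly positive $p$ and $q_j'$ such that
$$\Gamma\le4\ell\,\mathrm{cost}_t+1/T\quad\text{in every scenario.}\tag{4}$$
Lemma 5.4 shows that this is possible.

### 4.4 An Oracle-Efficient Variant

Now suppose that $\mathcal F$ is finite and its functions depend only on $x$. A *weighted ERM oracle* receives finitely many points, each with a loss function and a nonnegative weight. It returns a member of $\mathcal F$ with the smallest weighted loss. We use only squared losses and threshold losses $\mathbf 1\{f(x)<v\}$.

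Write $x_s$ for the context pulled in round $s$, and let $\mathcal L_t(f)=\sum_{s<t}(f(x_s)-r_s)^2$. The mixtures that fit the data form the set
$$\mathcal Q_t=\Big\{q\in\Delta(\mathcal F):\ \mathbb E_{f\sim q}\mathcal L_s(f)\le\min_f\mathcal L_s(f)+\beta\ \text{ for all }s\le t\Big\}.$$

The algorithm stores *witnesses* $(x,v)$. Each records a value $v$ at which the arm $x$ would have beaten that round's threshold. Let $\widehat\rho_t$ be the counting measure of the witnesses stored in round $t$, and put
$$g_q(x,v)=q\{f:f(x)\ge v\},\qquad Q_t(q)=\widehat\rho_{<t}(2g_q-g_q^2).$$

**Algorithm 2 (AGG-ERM).** Set $m=4\ell$ and $L=16m$. In each round:

1. Find $q_t\in\mathcal Q_t$ that maximizes $Q_t$ to within 1, using the procedure of Lemma B.1.
2. Independently for each arm, draw $2L$ functions from $q_t$ and evaluate them at its context.
3. Let $\theta_t$ be the largest value among the first $L$ draws of all arms. Let $\theta_t'$ be the largest among all draws. Pull an arm attaining $\theta'_t$.
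4. Independently for each arm, draw $v$ uniformly from $[0,1]$. Store $(x_{t,a},v)$ if $v>\theta_t$.

## 5 Theoretical Analysis

We first turn the graph into a measure that nearly dominates every round.

**Lemma 5.1.** Let $\Lambda=1+\mathrm{MST}(w)$.

(a) Always $\mathcal R_w\le\min\{T,\sqrt{2KdT\Lambda}\}$. If $KT\ge dN^2$, then $\mathcal R_w\ge\min\{T,\sqrt{KdT\Lambda/\ell}\}$.

(b) If $\mathcal R_w<T$, then $d\le\mathcal R_w$. Moreover, every compatible instance has a measure $\mu$ such that, for all choices of groups,
$$|\mu|\le\frac{\ell\,\mathcal R_w^2}{dT},\qquad|(\nu_t-\mu)_+|\le\frac{\mathcal R_w}{T}.$$

**Proof.** (a) Let $S=\max_ii\varepsilon_i\ge1$. Then $\Lambda\le\sum_i\varepsilon_i\le\ell S$. A tour around a minimum spanning tree visits the first $i$ groups, so $i\varepsilon_i\le2\,\mathrm{MST}$ for $i\ge2$. Hence $S\le2\Lambda$, which gives the upper bound.

At an index attaining $S$, we have $\varepsilon_i\ge1/N$. If $KT\ge dN^2$, then $K\varepsilon_iT\ge di$. The second term in (1) is therefore at least the third, which gives the lower bound.

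(b) Let $i$ be the largest index with $K\varepsilon_iT>\mathcal R_w$. For $j\le i$, the minimum in (1) must be its third term. Thus $KdTj\varepsilon_j\le\mathcal R_w^2$. Taking $j=1$ and using $\mathcal R_w<T$ gives $d\le\mathcal R_w$.

Let $\mu=K(\mathcal D_{c_1}\vee\dots\vee\mathcal D_{c_i})$, where $\vee$ takes the maximum of densities. Adding group $c_j$ adds mass at most $K\varepsilon_j$, and summing over $j$ gives the bound on $|\mu|$. Every group satisfies $|(\mathcal D_c-\mu/K)_+|\le\varepsilon_{i+1}$. Hence $|(\nu_t-\mu)_+|\le K\varepsilon_{i+1}\le\mathcal R_w/T$. $\blacksquare$

Our upper bounds are trivial if $\mathcal R_w=T$, so in their proofs we assume $\mathcal R_w<T$. Part (b) then gives
$$n|\mu|\le2\ell\,\mathcal R_w\qquad\text{whenever }n\le\lceil Td/\mathcal R_w\rceil.\tag{5}$$

The next lemma is deterministic. It limits the mass that can fall on rarely visited regions.

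**Lemma 5.2.** Let $\lambda,\rho_1,\dots,\rho_T$ be finite measures, let $\Xi=\sum_t|(\rho_t-\lambda)_+|$, and let $n\ge1$ be an integer.

(a) There are numbers $o_t\ge0$ with $\sum_to_t\le\Xi+4n|\lambda|$ such that, for all $\eta>0$ and all functions $g\ge0$,
$$\rho_t(\min\{\eta,g\})\le\eta o_t+\rho_{<t-2n}(g)/n.$$

(b) There are $[0,1]$-valued functions $b_t$, determined by $\lambda,\rho_1,\dots,\rho_{t-1}$, such that $\sum_t\rho_t(b_t)\le\Xi+4\ell n|\lambda|$ and, for all $g\le1$,
$$\lambda((g-b_t)_+)\le\rho_{<t}(g_+^2)/(4n).$$

**Proof.** Let $\omega_t=d(\rho_t\wedge\lambda)/d\lambda\in[0,1]$ and $V_t=\sum_{s<t}\omega_s$.

(a) Put $o_t=|(\rho_t-\lambda)_+|+\lambda(\omega_t\mathbf 1\{V_t<3n\})$. Pointwise, $\sum_t\omega_t\mathbf 1\{V_t<3n\}\le3n+1$, which bounds $\sum_to_t$. Where $V_t\ge3n$, we have $V_{t-2n}\ge n$. Therefore
$$\lambda(g\mathbf 1\{V_t\ge3n\})\le\lambda(gV_{t-2n})/n\le\rho_{<t-2n}(g)/n.$$

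(b) Put $b_t=\min\{1,n/V_t\}$. The terms of $\sum_t\omega_tb_t$ with $V_t<1$ sum to at most 2. Each other term is at most $2n\ln(V_{t+1}/V_t)$, and these bounds telescope. For the second claim, $(g-b_t)_+\le g_+^2V_t/(4n)$ by the AM–GM inequality. $\blacksquare$

We also need the following concentration bound, proved in Appendix A.

**Lemma 5.3.** Suppose $d\le T$. With probability at least $1-1/(KT)$, every set $A=\mathrm{Dis}(\bar f,\bar f')$ with $f,f'\in\mathcal F$ and every time interval $I$ satisfy
$$\nu_I(A)\le2\widehat\nu_I(A)+\beta,\qquad\widehat\nu_I(A)\le2\nu_I(A)+\beta.$$

### 5.1 Bound for a Single Round

**Lemma 5.4.** There are strictly positive $p$ and $(q_j')$ satisfying (4).

**Proof.** The payoff $\Gamma$ is continuous on the compact set of scenarios. It is jointly convex in the variables $p_a$ and $p_aq_j'(e\mid a,y)$, because $(s,z)\mapsto s\ln(s/z)$ is convex. By Sion's minimax theorem, it suffices to fix a distribution $\mathsf P$ over scenarios and show that $\inf\mathbb E_{\mathsf P}\Gamma\le4\ell\,\mathrm{cost}_t$.

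Let $a^*$ be the first maximizer of $u$, and let $p$ be its law. Let $q_j'$ be the posterior of $e_j$ under $\mathsf P$ after observing $y$ from arm $a$. Zero entries do no harm, since we can mix with a vanishing amount of the uniform distribution.

Write $\mathsf P_j$ for the law of $e_j$, and put $\bar u_j=\mathbb E[u\mid e_j]$ and $D_j=\bar u_j-\bar u_{j+1}$. The expected logarithm at level $j$ in (3) is
$$\mathrm{KL}(\mathsf P_j\|q_j)+\sum_ap_aI(e_j;y_a)\ \ge\ \mathrm{KL}(\mathsf P_j\|q_j)+2\sum_ap_a\mathbb ED_{j,a}^2.\tag{6}$$
Here $y_a\sim\mathrm{Ber}(u_a)$. We used Pinsker's inequality and $\mathbb ED_{j,a}^2\le\mathrm{Var}(\bar u_{j,a})$.

Since $\bar u_\ell=\mathbb Eu$, the expected regret is
$$\mathbb E(u-\bar u_\ell)_{a^*}=\mathbb E(u-\bar u_0)_{a^*}+\sum_{j<\ell}\mathbb ED_{j,a^*}.$$
View each $f_e$ as a vector indexed by the current arms. Then $u-\bar u_0=(u-f_{e_0})-\mathbb E[u-f_{e_0}\mid e_0]$, so the first term is at most $2\,\mathbb E\,\mathrm{err}$.

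Call an arm *$i$-novel* if $g_i(x_{t,a})>2^{-i}$. Let $S_j$ be the set of arms that are $i$-novel for some $i\le j$.

*Arms in $S_j$.* By Cauchy–Schwarz and AM–GM,
$$\mathbb E[D_{j,a}\mathbf 1\{a^*=a\}]\le\sqrt{p_a\mathbb ED_{j,a}^2}\le2^jp_a\mathbb ED_{j,a}^2+2^{-j}.$$
Moreover, $\sum_j2^{-j}|S_j|\le2\sum_i2^{-i}\,\#\{i\text{-novel arms}\}$.

*Arms outside $S_j$.* Let $O_i$ be the set of $e\in E_i$ for which $A_e$ contains the context of some arm that is not $i$-novel. If $e_i\notin O_i$ for all $i\le j$, then $f_{e_0}$ and $f_{e_{j+1}}$ agree on every arm outside $S_j$. Also,
$$D_j=\mathbb E[u-f_{e_{j+1}}\mid e_j]-\mathbb E[u-f_{e_{j+1}}\mid e_{j+1}].$$
Jensen's inequality therefore gives
$$\mathbb E\max_{a\notin S_j}|D_{j,a}|\le2\,\mathbb E\,\mathrm{err}+2\sum_{i\le j}\mathsf P_i(O_i).$$
The Donsker–Varadhan inequality for $\mathbf 1_{O_i}$, followed by a union bound, gives
$$\mathsf P_i(O_i)\le\mathrm{KL}(\mathsf P_i\|q_i)+2q_i(O_i)\le\mathrm{KL}(\mathsf P_i\|q_i)+2\sum_{a\text{ not }i\text{-novel}}g_i(x_{t,a}).$$

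Summing over $j$, the expected regret is at most
$$(2\ell+2)\,\mathbb E\,\mathrm{err}+4\ell\,\mathrm{cost}_t+\sum_{j<\ell}\Big[2\ell\,\mathrm{KL}(\mathsf P_j\|q_j)+2^j\sum_ap_a\mathbb ED_{j,a}^2\Big].$$
By (6), the two penalties in (3) absorb the first and last terms. $\blacksquare$

### 5.2 Regret Bound

**Theorem 5.5.** In the model of Section 3, AGG-Chain satisfies
$$R(T)=O(\ell^3\mathcal R_w)$$
for every graph $w$ and every compatible instance. Its only inputs are $\mathcal F,d,N,K$ and $T$.

**Proof.** Consider an epoch with budget $B$, and condition on the history before it.

*The epoch has expected regret $O(\ell^3B)$.* Apply (4) to the true scenario, in which $e_0$ is the pattern of $h$ and $u$ lists the true means. Then $\mathrm{err}\le1/T+\mathbf 1\{\text{miss for }h\}$.

Let $W=\sum_{j<\ell}2^{j+1}\ell\ln(1/q_j(e_j))$. This potential is nonnegative and starts at zero. By (4), given the arms, the expected regret of a round plus the expected change in $W$ from the update is at most
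$$4\ell\big(\mathrm{cost}_t+\mathbf 1\{\text{miss for }h\}\big)+(4\ell+1)/T.$$

After its first block, level $j$ is reset at most $T/(2^jn)$ times. Each reset raises $W$ by at most $2^{j+1}\ell\beta$. All resets together contribute at most $2\ell^2\beta T/n=O(\ell^3B)$.

Now sum over the rounds with $Z_t\le C_1\ell^2B$, a condition known before the pull. Their costs and misses total at most $C_1\ell^2B$. The epoch has at most one other round, which proves the claim.

*If $B\ge\mathcal R_w$, the stopping rule fires with probability at most $1/4$.* Apply Lemma 5.3 to the remaining rounds, and work on its event.

For $e\in E_j$, the set $A_e$ contains no context from this epoch that precedes the current level-$(j+1)$ block. Lemma 5.3 and linearity give $\nu_{<t-2^{j+1}n}(g_j)\le\beta$. Apply Lemma 5.2(a) with $\lambda=\mu$, $\eta=2^{-j}$, and $2^jn$ in place of $n$. This yields
$$\sum_t\nu_t(\min\{2^{-j},g_j\})\le\mathcal R_w+4n|\mu|+T\beta/n=O(\ell B),$$
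where the last step uses (5). Each $g_j$ is fixed before the contexts of its round are drawn. Hence the left side, summed over $j$, has the same expectation as $\sum_t\mathrm{cost}_t$.

Next, take any $f$. For each level-0 block $I$, let $A_I$ be the disagreement set that defines the misses of $f$ in $I$. It contains no earlier context of the epoch. By Lemma 5.3 and Lemma 5.2(a) with $\eta=1$, the number of misses is at most
$$\sum_I\big(2\nu_I(A_I)+\beta\big)\le2\big(\mathcal R_w+4n|\mu|+T\beta/n\big)+(T/n+1)\beta=O(\ell B).$$
This bound holds for all $f$ simultaneously.

Off the event of Lemma 5.3, all these sums are $O(KT)$, so they contribute $O(1)$ in expectation. The final value of $Z_t$ thus has expectation $O(\ell^2B)$, with a constant independent of $C_1$. Markov's inequality proves the claim for large $C_1$.

*Summing over epochs.* The budgets below $\mathcal R_w$ sum to at most $2\mathcal R_w$. Number the later epochs $i=0,1,\dots$. Epoch $i$ has budget at most $2^{i+1}\mathcal R_w$ and is reached with probability at most $4^{-i}$. The expected total budget is $O(\mathcal R_w)$. $\blacksquare$

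### 5.3 Lower Bound

**Theorem 5.6.** Fix any graph $w$ and any $K\ge2$, $d$ and $T$. In each of the following settings, every learner has $R(T)=\Omega(\mathcal R_w)$ on some compatible instance, even if it knows $w$.

1. $\mathcal F$ is a suitable known class of pseudo-dimension at most $d$.
2. $\mathcal F$ consists of all one-hidden-layer ReLU networks on $\mathbb R^2$ with $4d+1$ hidden units and unrestricted weights, clipped to $[0,1]$.
3. $\mathcal F$ is chosen with the instance and has at most $(N(K+1)+1)^d$ members. The learner accesses it only through finitely many weighted ERM calls, and may evaluate the returned functions anywhere.

The hard instances schedule the groups in advance, and their rewards ignore the group label.

**Proof.** Let $M$ attain the maximum in (1). We may take $M\le T$: if $N>T$, the term for $i=T$ equals $T\min\{1,K\varepsilon_T\}$ and dominates all later terms. Set
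$$\alpha=\frac{\varepsilon_M}2,\quad k=\lceil K\alpha\rceil,\quad\kappa=\frac{K\alpha}k,\quad n=\Big\lfloor\frac TM\Big\rfloor,\quad\Delta=\frac1{14}\min\Big\{1,\sqrt{\frac{dk}{n\kappa}}\Big\}.$$
Note that $\frac12\min\{1,K\alpha\}\le\kappa\le1$.

*Rewards.* Take $d$ rooted trees of depth $M$, in which each internal node has children $0,1,\dots,k$. The contexts are the nodes and one extra point $x_0$.

A function in $\mathcal F$ selects one root-to-leaf path in each tree. Its value is $\frac12+\Delta$ on these paths, $\frac12-\Delta$ on other nodes, and $\frac12$ at $x_0$. Two nodes of one tree cannot be shattered, so the pseudo-dimension is at most $d$. Rewards are Bernoulli; the proof also applies to unit-variance Gaussian noise.

Draw the paths of $h$ with independent steps. Each step selects child 0 with probability $1/2$ and each other child with probability $1/(2k)$.

*Distributions.* Let $U_j$ be uniform on the $dk$ nonzero children of the path nodes at depth $j-1$. Define
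$$\mathcal D_c=(1-\alpha_c)\delta_{x_0}+\alpha_cU_{j(c)},\qquad\alpha_c=\max_{j\le M}(\alpha-w(c,c_j))_+,$$
where $j(c)$ attains the maximum.

If $j(c)=j(c')$ or $\alpha_c\alpha_{c'}=0$, the total variation distance is $|\alpha_c-\alpha_{c'}|\le w(c,c')$. Otherwise it is at most
$$\alpha_c+\alpha_{c'}=2\alpha-w(c,c_{j(c)})-w(c',c_{j(c')})\le w(c,c'),$$
because the centers are at least $2\alpha$ apart. The instance is therefore compatible.

In phase $j=1,\dots,M$, the environment offers $K$ arms from group $c_j$ for $n$ rounds.

*Information within a phase.* Condition on the paths up to depth $j-1$. Their next steps $u_1,\dots,u_d$ are independent of the earlier history, and they do not affect the law of the contexts in phase $j$.

Let $\mathbb P_{i,u}$ denote the law given $u_i=u$. For $u\ge1$, let $T_{i,u}$ count the pulls of child $(i,u)$ in this phase. All sums over $u$ below run over $1,\dots,k$.

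The expected number of rounds that offer any node is at most $n\min\{1,K\alpha\}\le2n\kappa$. Since $\Pr(u_i=0)=1/2$, it follows that $\sum_{i,u}\mathbb E_{i,0}T_{i,u}\le4n\kappa$. For the history through this phase, the chain rule gives
$$\mathrm{KL}(\mathbb P_{i,0}\|\mathbb P_{i,u})\le22\Delta^2\,\mathbb E_{i,0}T_{i,u}.$$
The average over $(i,u)$ is at most $88/196<1/2$. By Pinsker's inequality, the corresponding total variation distances $\mathrm{TV}_{i,u}$ average at most $1/2$.

*Regret of one round.* Fix a round of the phase, and let $G$ be its expected regret. Let $\psi_{i,u}$ be the probability, given the history, that arm 1 is $x_0$ and the learner pulls $(i,u)$. When $u_i=0$, such a pull costs at least $\Delta$. Hence
$$G\ge\frac\Delta2\sum_{i,u}\mathbb E_{i,0}\psi_{i,u}.$$

When $u_i=u$, consider the event that arm 1 is $x_0$, exactly one arm is $(i,u)$, and no other path node appears. Given the history and the paths, its probability is at least
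$$\frac12(K-1)\frac{\alpha}{dk}\Big(1-\frac1K\Big)^{K-2}\ge\xi:=\frac{\kappa}{11d}.$$
These events are disjoint for different $i$. On each of them, failing to pull $(i,u)$ costs at least $\Delta$. Hence
$$G\ge\frac{\Delta}{2k}\sum_{i,u}\mathbb E_{i,u}(\xi-\psi_{i,u})_+.$$

Add the two bounds, and change measure on the function $\min\{\psi_{i,u},\xi\}$. This gives
$$2G\ge\frac{\Delta\xi}{2k}\sum_{i,u}(1-\mathrm{TV}_{i,u})\ge\frac{\Delta\kappa}{44}.$$
The phases contain at least $T/2$ rounds. The total regret is therefore
$$\Omega(T\Delta\kappa)=\Omega\big(\min\{T\kappa,\sqrt{KdTM\alpha}\}\big)=\Omega(\mathcal R_w),$$
which proves case 1.

*ReLU networks.* Give each node a closed interval in $(0,1)$. The roots have disjoint intervals, and the children of a node have disjoint intervals in its interior. Encode a node by its endpoints $(l,r)$, and put $x_0=(2,2)$.

Let $z_i$ be the midpoint of the leaf interval on path $i$. Let $s$ be a sufficiently steep ramp from 0 to 1 at the origin, which is a difference of two ReLUs. On all contexts,
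$$h(l,r)=\tfrac12-\Delta+2\Delta\sum_{i\le d}\big[s(z_i-l)-s(z_i-r)\big]+\Delta\,\mathrm{ReLU}(l-1).$$
This proves case 2.

*Black-box access.* Keep only the roots and the children of path nodes, and name them by independent uniform points of $[0,1]$. A member of $\mathcal F$ now selects one kept node per tree. It has value $\frac12+\Delta$ on these nodes and their ancestors, $\frac12$ at $x_0$, and $\frac12-\Delta$ elsewhere. Thus $|\mathcal F|\le(M(k+1)+1)^d$.

The ERM problem separates across trees. Let the oracle return the shallowest minimizer in each tree, breaking ties by child index.

Through phase $j$, the learner almost surely never queries the name of a node deeper than $j$. On its queries, every deeper node therefore ties with its ancestor at depth $j$. The answers depend only on the names up to depth $j$ and the paths up to depth $j-1$. After conditioning on these, the argument for case 1 applies unchanged. $\blacksquare$

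Combining Lemma 5.1(a) with Theorems 5.5 and 5.6 gives the main result.

**Corollary 5.7.** In the model of Section 3, for every graph and every horizon,
$$\Omega(\mathcal R_w)\le R_w^*\le O(\ell^3\mathcal R_w).$$
If $KT\ge dN^2$, then up to logarithmic factors
$$R_w^*\asymp\min\Big\{T,\ \sqrt{KdT\,(1+\mathrm{MST}(w))}\Big\}.$$

The ReLU class in Theorem 5.6 has pseudo-dimension $O(d\log(2d))$ [24]. Its minimax regret is therefore also $\mathcal R_w$ up to logarithms.

For this class, total variation cannot be replaced by the RBF mean-embedding distance used in [1]. Rescaling the contexts of a hard instance into a tiny ball makes all those distances arbitrarily small and leaves the regret unchanged.

### 5.4 Regret with an ERM Oracle

For a finite class, a learner that enumerates $\mathcal F$ has regret $O(\sqrt{KT\log|\mathcal F|})$ on every graph [5]. Case 3 of Theorem 5.6 shows that the graph matters again when training is a black box. The next theorem matches that bound up to logarithms.

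**Theorem 5.8.** In the model of Section 3, suppose that $\log_2|\mathcal F|\le d$ and that the functions in $\mathcal F$ ignore the group label. AGG-ERM makes $\mathrm{poly}(K,T)$ weighted ERM calls. Without knowing $w$, it satisfies $R(T)=O(\ell^3\mathcal R_w)$ on every compatible instance.

The proof is in Appendix B.

## 6 Conclusion

For reward classes of bounded pseudo-dimension and independently drawn arms, one spanning tree of the total variation graph determines the worst-case minimax regret up to logarithms. Not knowing the graph costs at most logarithmic factors. Two cases remain open: the sharp rate when the arms of a round are dependent, and the best oracle-efficient rate when rewards depend on the group label.

## Appendix A. Lemma for Context Concentration

**Proof of Lemma 5.3.** Let $\mathcal A$ be the family of disagreement sets. By Sauer's lemma, it has at most $\Pi(s)=(esNT)^{2d}$ traces on any $s$ points. Let $P=\frac1N\sum_c\mathcal D_c$ and $n=5\ell NKT$.

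Take a maximal family $\mathcal A_0\subseteq\mathcal A$ whose pairwise symmetric differences have $P$-mass greater than $1/n$. Any $J$ of its members are distinguished, with positive probability, by $\lceil2n\ln J\rceil+1$ independent draws from $P$. Hence $J\le\Pi(\lceil2n\ln J\rceil+1)$, which gives $\ln|\mathcal A_0|=O(d\ell)$.

Each $A\in\mathcal A$ has some $A_0\in\mathcal A_0$ with $P(A\triangle A_0)\le1/n$. In particular, $\nu_{[T]}(A\triangle A_0)\le1$.

Generate the contexts as follows. For each slot $(t,a)$, draw in advance $5\ell N$ independent pairs $(c,x)$, with $c$ uniform and $x\sim\mathcal D_c$. Use the first pair with the requested group, or a fresh draw if there is none. Except with probability $NKTe^{-5\ell}$, all contexts come from this i.i.d. sample of size $n$.

We use the relative deviation inequality [25, Theorem 5.1]. For a family with growth function $\Pi'$, it implies that with probability at least $1-\delta$, every member of mass at most $1/n$ contains $O(\ln(4\Pi'(2n)/\delta))$ of the $n$ points. Apply it to the symmetric differences, with $\Pi'\le\Pi^2$ and $\delta=e^{-5\ell}$. Every $A\triangle A_0$ then contains $O(d\ell)$ contexts.

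For a fixed $A_0$, independence within a round gives
$$\mathbb E[e^{\widehat\nu_t(A_0)}\mid\text{past}]\le e^{2\nu_t(A_0)},\qquad\mathbb E[e^{-\widehat\nu_t(A_0)}\mid\text{past}]\le e^{-\nu_t(A_0)/2}.$$
Here the past includes the choice of groups for round $t$. Markov's inequality and a union bound give both claims for all $A_0\in\mathcal A_0$ and all intervals, with additive error $O(d\ell)$. The bounds on $A\triangle A_0$ transfer the claims to $A$. $\blacksquare$

## Appendix B. Lemmas for the Oracle-Efficient Variant

In this appendix, "with high probability" means with failure probability $O((KT)^{-2})$. The past of a round includes its choice of groups. Let $\pi_t\le\nu_t$ be the conditional law of the pulled context, and write $g_t=g_{q_t}$.

**Lemma B.1.** With high probability, the following hold for all $t\le T+1$.

(a) $\delta_h\in\mathcal Q_t$, and every $q\in\mathcal Q_t$ satisfies $\mathbb E_{f\sim q}\pi_{<t}((f-h)^2)\le6\beta$.

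(b) Step 1 of AGG-ERM can be carried out with $\mathrm{poly}(K,T)$ oracle calls.

**Proof.** (a) Fix $f$, and let $X=(f(x_t)-r_t)^2-(h(x_t)-r_t)^2$. Hoeffding's lemma gives
$$\mathbb E[e^{-X/4}\mid\text{past}]\le\pi_t\big(e^{-(f-h)^2/8}\big)\le e^{-\pi_t((f-h)^2)/16}.$$
By Ville's inequality and a union bound, for all $f$ and $t$,
$$\pi_{<t}((f-h)^2)\le4(\mathcal L_t(f)-\mathcal L_t(h))+2\beta.$$
This proves (a). It also shows that $\delta_h$ satisfies every constraint with slack $\beta/2\ge1$.

(b) Put $\eta=1/(2KT)$. Maximize the following function over $\Delta(\mathcal F)$ to within $1/2$:
$$Q_t(q)-\frac{KT+1}{\eta^2}\sum_{s\le t}\Big(\mathbb E_q\mathcal L_s-\min_f\mathcal L_s(f)-\beta+\eta\Big)_+^2.$$

Let $q^*$ maximize $Q_t$ on $\mathcal Q_t$, and note that $0\le Q_t\le KT$. The mixture $(1-\eta)q^*+\eta\delta_h$ has no penalty and has value at least $Q_t(q^*)-1/2$. The output therefore has penalized value at least $Q_t(q^*)-1$. Its penalty is at most $KT+1$, so it lies in $\mathcal Q_t$.

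The objective is concave with curvature constant $\mathrm{poly}(K,T)$. Frank–Wolfe has error $O(\text{curvature}/J)$ after $J$ steps [26]. Each step is one weighted ERM call, as is the computation of each $\min_f\mathcal L_s(f)$. $\blacksquare$

Witnesses within a round are dependent because they share the threshold $\theta_t$. The next lemma shows that this dependence costs only a logarithm.

**Lemma B.2.** There are random measures $\rho_t\le3\nu_t\otimes\mathrm{Leb}$ with $\mathbb E\rho_t(g_t)\le\mathbb E\widehat\rho_t(g_t)$, and a number $\beta'=\Theta(d\ell^3)$, with the following property. With high probability, for all intervals $I$ and all mixtures $q,q'$, writing $g=g_q-g_{q'}$,
$$\widehat\rho_I(g_q)\le2\rho_I(g_q)+\beta',\qquad\rho_I(g_+^2)\le43\,\widehat\rho_I(g^2)+\beta'.\tag{7}$$

**Proof.** Condition on the past. Let $Y_a$ be the pair consisting of the largest of arm $a$'s first $L$ values and its index $a$. Order these pairs lexicographically. Let $F_a$ be the distribution function of $Y_a$, and let $Y=\max_aY_a$.

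Call an arm *special* if it attains $Y$ or if $F_a(Y)<1/2$. More than $m$ special arms would force $\prod_aF_a(Y)<2^{-m}$. Since $\prod_aF_a$ is the distribution function of $Y$, this has probability at most $2^{-m}$. For the analysis, discard the special witnesses when it happens.

Given $Y$, the arms' data are independent. The law of each nonspecial arm is conditioned on an event of probability at least $1/2$. Define $\rho_t$ as the sum of two measures:

- the mean of the retained special witness measure, given the past;
- the mean of the nonspecial witness measure, given the past and $Y$.

Then $\rho_t\le3\nu_t\otimes\mathrm{Leb}$ and $\mathbb E\rho_t(g_t)\le\mathbb E\widehat\rho_t(g_t)$.

Every $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. For a fixed set $A$, apply these bounds to its witness counts divided by $m$. Treat the nonspecial arms individually, given $Y$ and the special arms, and then treat the special arms together. Unless a witness was discarded, this yields, with probability at least $1-2e^{-z}$,
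$$\widehat\rho_I(A)\le2\rho_I(A)+mz,\qquad\rho_I(A)\le2\widehat\rho_I(A)+2mz.\tag{8}$$
A union bound over intervals and the sets $\{(x,v):f(x)\ge v\}$, followed by averaging over $q$, gives the first part of (7).

For the second part, fix $\tau\in\{2^{-1},\dots,2^{-\ell}\}$ and let $J=32m/\tau^2$. Let $\tilde g$ be the average of $J$ independent functions $g_{\delta_f}-g_{\delta_{f'}}$, with $f\sim q$ and $f'\sim q'$. At each point, Hoeffding's inequality gives $\Pr(|\tilde g-g|\ge\tau/4)\le2e^{-m}$.

There are at most $|\mathcal F|^{2J}$ possible sets $\{\tilde g\ge3\tau/4\}$. Apply (8) to all of them, for all intervals and all $\tau$, and average over $\tilde g$. This gives
$$\rho_I\{g\ge\tau\}\le2\widehat\rho_I\{g>\tau/2\}+O(d\ell^2/\tau^2).$$
Multiply by $4\tau^2$ and sum over $\tau$. The claim follows from
$$g_+^2\le4^{-\ell}+\sum_\tau4\tau^2\mathbf 1\{g\ge\tau\},\qquad\sum_\tau8\tau^2\mathbf 1\{g>\tau/2\}\le43g^2.\qquad\blacksquare$$

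**Lemma B.3.** With high probability,
$$\widehat\rho_{[T]}(g_{\delta_h})\le8\sum_t\rho_t(g_t)+O(\ell^3\mathcal R_w).$$

**Proof.** Work on the events of Lemmas B.1 and B.2, and let $n=\lceil Td/\mathcal R_w\rceil$. Apply Lemma 5.2(b) with $\lambda=3\mu\otimes\mathrm{Leb}$ and $172n$ in place of $n$. Put $o_t=\rho_t(b_t)+|(\rho_t-\lambda)_+|$. By (5), $\sum_to_t=O(\ell^2\mathcal R_w)$.

Let $\Phi_t=Q_t(q_t)$ for $t\le T+1$, so that $\Phi_1=0$. Consider a block $[t_0,t_1)$ of at most $n$ rounds. Let $t^*$ maximize $\Phi_t$ on $[t_0,t_1]$, and put $G=\widehat\rho_{[t_0,t^*)}(g_{t^*})$.

The sets $\mathcal Q_t$ decrease, so $q_{t^*}$ is feasible at every earlier time. Hence
$$\Phi_{t_1}\le\Phi_{t^*}\le Q_{t_0}(q_{t^*})+2G\le\Phi_{t_0}+1+2G.\tag{9}$$

For $s\in[t_0,t^*)$, we have $Q_s(q_{t^*})\ge\Phi_{t^*}-2G\ge\Phi_s-2G$. The midpoint of $q_s$ and $q_{t^*}$ lies in $\mathcal Q_s$, so
$$\tfrac12\Phi_s+\tfrac12Q_s(q_{t^*})+\tfrac14\widehat\rho_{<s}((g_{t^*}-g_s)^2)\le\Phi_s+1.$$
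Thus $\widehat\rho_{<s}((g_{t^*}-g_s)^2)\le4G+4$. Lemma 5.2(b) and the second part of (7) now give
$$\rho_s(g_{t^*})\le\rho_s(g_s)+o_s+\frac{172(G+1)+\beta'}{688n}.$$

Sum over $s$ and use the first part of (7):
$$G\le2\sum_{s\in[t_0,t_1)}(\rho_s(g_s)+o_s)+G/2+O(\beta').$$
Solve for $G$, substitute into (9), and sum over the $\lceil T/n\rceil\le2\mathcal R_w/d$ blocks. Finally, $\widehat\rho_{[T]}(g_{\delta_h})=Q_{T+1}(\delta_h)\le\Phi_{T+1}+1$. $\blacksquare$

**Proof of Theorem 5.8.** We compare $\theta_t'$ first with the best reward and then with the reward obtained.

*Comparison with the best reward.* Condition on the past and the current contexts. Put $S(v)=\sum_ag_t(x_{t,a},v)$ and $H(v)=\Pr(\theta_t<v)\le e^{-LS(v)}$. Then
$$\mathbb E\widehat\rho_t(g_t)=\int_0^1SH\,dv,\qquad\mathbb E(\theta_t'-\theta_t)=\int_0^1H(1-H)\,dv.$$
Where $LS\le m$, we have $S\le\min\{LS,1\}/16\le(1-H)/8$. Elsewhere, $SH\le Ke^{-m}\le1/T$. Hence
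$$8\,\mathbb E\widehat\rho_t(g_t)\le\mathbb E(\theta_t'-\theta_t)+8/T.$$

On the other hand,
$$\mathbb E\widehat\rho_t(g_{\delta_h})=\mathbb E\sum_a(h(x_{t,a})-\theta_t)_+\ge\mathbb E\big(\max_ah(x_{t,a})-\theta_t\big).$$
Taking expectations in Lemma B.3 therefore gives
$$\mathbb E\sum_t\big(\max_ah(x_{t,a})-\theta_t'\big)\le O(\ell^3\mathcal R_w).\tag{10}$$

*Comparison with the reward obtained.* Apply Lemma 5.2(b) to the measures $\pi_t$, with $\lambda=\mu$ and $n=\lceil Td/\mathcal R_w\rceil$. With the resulting functions $b_t$,
$$\theta_t'-h(x_t)\le b_t(x_t)+\sum_a\ \sum_{f\text{ drawn for }a}(f-h-b_t)_+(x_{t,a}).$$
The draws are independent of the contexts. On the event of Lemma B.1, the conditional mean of the right side is therefore at most
$$\pi_t(b_t)+2L\Big(\frac{\mathcal R_w}{T}+\frac{6\beta}{4n}\Big).$$
By (5), these bounds sum to $O(\ell^2\mathcal R_w)$. The failure events contribute $O(1)$. Adding (10) completes the proof. $\blacksquare$

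## References

1. Y. Qi, Y. Ban, J. He. Neural bandit with arm group graph. KDD 2022. arXiv:2206.03644.
2. A. A. Deshmukh, U. Dogan, C. Scott. Multi-task learning for contextual bandits. NeurIPS 2017.
3. S. Wu, A. A. Amini. Laplacian kernelized bandit. arXiv:2601.00461.
4. D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. ICML 2020.
5. D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML 2020.
6. D. Simchi-Levi, Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Math. Oper. Res., 2022.
7. C. Wu, A. Grama, W. Szpankowski. Online learning in dynamically changing environments. COLT 2023.
8. M. Blanchard. Agnostic smoothed online learning. STOC 2025.
9. M. Blanchard, A. Shetty, A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.
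10. S. Voitovych, A. Block, A. Rakhlin, A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499.
11. A. Block, Y. Dagan, N. Golowich, A. Rakhlin. Smoothed online learning is as easy as statistical learning. COLT 2022.
12. A. Block, A. Rakhlin, A. Shetty. On the performance of empirical risk minimization with smoothed data. COLT 2024.
13. N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. FOCS 2021.
14. T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR 2023.
15. T. Lattimore, A. György. Mirror descent and the information ratio. COLT 2021.
16. Y. Xu, A. Zeevi. Bayesian design principles for frequentist sequential learning. ICML 2023.
17. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
18. A. Gouverneur, B. Rodríguez-Gálvez, T. Oechtering, M. Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. Preprint, 2024.
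19. D. Hunter. An upper bound for the probability of a union. J. Appl. Probab., 1976.
20. T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.
21. A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala. Online learning and bandits with queried hints. ITCS 2023.
22. R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. Ann. Statist., 1998.
23. E. Hazan, T. Koren. The computational power of optimization in online learning. STOC 2016.
24. P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
25. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. ESAIM Probab. Stat., 2005.
26. M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML 2013.
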